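\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Tail}{\mathsf{Tail}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}

\title{Classification Below the Worst Noise Rate:\\ Halfspaces, Tail Averages, and Signed Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

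\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a halfspace in $d$ dimensions when the examples follow an arbitrary distribution and the label of a point $x$ is flipped with an unknown probability $\eta(x)$. Chen, Koehler, Moitra, and Yau \cite{CKMY20} showed how to find, in polynomial time, a halfspace with error $\eta+\epsilon$, where $\eta<1/2$ bounds the \emph{largest} of these probabilities. We replace the maximum by an average.
\begin{itemize}
\item[(1)] We give a polynomial-time proper learner whose error is at most $\epsilon$ plus the mean of $\eta(x)$ over the noisiest $1/(4d)$ fraction of the distribution. This mean is never larger than $\eta$ and can be far smaller. No assumption on the noise is needed. The learner uses $\widetilde O(d^2/\epsilon^2)$ samples, whatever their bit complexity, and an adversary who rewrites an $\alpha$ fraction of the sample adds only $O(d\alpha)$ to the error.
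\item[(2)] The learner is built on a perceptron that rescales space after every example, in one direction after a mistake and in the opposite direction after a correct prediction. Without any margin assumption, each flipped label has weight at most $4d$ in its mistake bound. This is optimal for proper online learners up to a factor of four.
\item[(3)] Under Massart noise, we find a single halfspace that meets the guarantee of (1) on each of polynomially many overlapping groups, however noisy the data outside a group may be.
\end{itemize}
\end{abstract}

\section{Introduction}

How accurately a halfspace can be learned in polynomial time depends heavily on what is assumed about the errors in the labels. Suppose that we see independent samples $(X,Y)$ with $X\in\R^d$ and $Y\in\{\pm1\}$, and that we want to compete with an unknown halfspace $\sgn\ip{w^*,x}$. We allow any distribution on $X$. The labels are then described by the noise function
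\[
\eta(x)=\Pr[Y\neq\sgn\ip{w^*,X}\mid X=x],
\]
whose mean $\OPT=\E[\eta(X)]$ is the error of $w^*$. Two models of this function have received particular attention:
\begin{enumerate}
\item[(1)] Massart noise \cite{MN06}: $\eta(x)\le\eta$ at every point, for some $\eta<1/2$.
\item[(2)] Agnostic learning: $\eta(x)$ is unrestricted.
\end{enumerate}

In the agnostic model, the best published polynomial-time guarantee that we know of is $O(d/\log d)\cdot\OPT+\epsilon$, which goes back to Kearns and Li \cite{KL93} (see also \cite{DLS14}). In high dimension this says nothing once one percent of the labels are flipped. There is also evidence that no constant approximation ratio is achievable \cite{Dan16}.

In the Massart model a constant rate of noise can be tolerated. The case of a constant function $\eta(x)$ was solved in \cite{BFKV98,Coh97}. For general Massart noise, Diakonikolas, Gouleakis, and Tzamos \cite{DGT19} reached error $\eta+\epsilon$ with a hypothesis that is not a halfspace. The main theorem of Chen, Koehler, Moitra, and Yau \cite{CKMY20} reaches the same error \emph{properly}, that is, with a halfspace. It uses $\widetilde O(\poly(d,b)/\epsilon^3)$ samples of bit complexity $b$. Later work removed the dependence on $b$ for improper learners \cite{DKT21,DTK23}, reduced the sample size to $\widetilde O(1/(\gamma^2\epsilon^2))$ when there is a margin $\gamma$ \cite{CKST24,DZ24}, and treated the online problem with a margin \cite{DKTZ24}.

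The error bound in all of these works is $\eta+\epsilon$, and in the worst case it appears to be unimprovable \cite{DK22,NT22,DKMR22}. On a given instance, however, it can be very weak. Suppose that the noise rate is $0.01$ everywhere except on a set of mass $1/(400d)$, where it is $0.49$. The Massart guarantee is then $0.49+\epsilon$, and the agnostic guarantee is vacuous for large $d$. If the rate on the small set is $0.51$, the Massart guarantee does not apply at all. This leads to our question: \emph{can an efficient learner pay for noisy regions according to their mass, while still paying only $\lambda$ for background noise of rate $\lambda$?}

\subsection{Our Results}

For $0<\rho\le1$, let $\Tail_\rho$ be the mean of $\eta(X)$ over the noisiest $\rho$ fraction of the distribution (Definition~\ref{def:tail}). It equals $\OPT$ at $\rho=1$ and increases to the largest noise rate as $\rho\to0$. The theorem of \cite{CKMY20} corresponds to this limit. Our main result reaches $\rho=1/(4d)$.

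\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:main-inf}
Let $\D$ be any distribution on labeled $b$-bit vectors in $d$ dimensions. There is an algorithm that draws $\widetilde O(d^2/\epsilon^2)$ samples, runs in time $\poly(d,b,1/\epsilon)$, and with high probability outputs a halfspace with error at most $\Tail_{1/(4d)}+\epsilon$.
\end{theorem}

The algorithm is told nothing about the noise. By Fact~\ref{fact:tail}, its error is at most $\epsilon$ plus the smallest of the quantities
\[
\eta,\qquad \lambda+4d\Pr[\eta(X)>\lambda],\qquad \big(4d\,\E[\eta(X)^q]\big)^{1/q},\qquad \OPT+2\sqrt{d\Var[\eta(X)]},
\]
over all $\lambda\ge0$ and $q\ge1$. The first bound recovers the theorem of \cite{CKMY20}, with a sample size that is independent of $b$ and has a better dependence on $\epsilon$. The second shows that the Massart condition may fail completely on a set of mass $\epsilon/d$, at a cost of $O(\epsilon)$. For comparison, the generic reduction of \cite{KL93} lets an $n$-sample learner ignore mass $O(\log n/n)$, which is $\widetilde O(\epsilon^3/\poly(d,b))$ for the learner of \cite{CKMY20}. In the example above, $\Tail_{1/(4d)}$ is below $0.015$. To our knowledge, no earlier distribution-free algorithm, proper or improper, was shown to meet the bound of Theorem~\ref{thm:main-inf}.

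There are two obstacles to a much larger $\rho$, both arising from the inequality $\Tail_\rho\le\OPT/\rho$. First, reaching $\rho=d^{-1+c}$ for a constant $c>0$ would improve the agnostic approximation ratio polynomially. Second, Nasser and Tiegel \cite{NT22} show that efficient statistical query algorithms cannot beat $\eta$ under Massart noise even when $\OPT\le\exp(-\log^c d)$, for any constant $c<1$. Such algorithms therefore cannot reach $\rho=\exp(-\log^c d)$ for any $c<1$. We do not determine the best possible $\rho$, and in the purely agnostic case our ratio $4d$ is a logarithmic factor worse than that of \cite{KL93}.

Theorem~\ref{thm:main-inf} comes from a deterministic inequality for a simple online algorithm, which we call \textsc{ScaleTron}.

\begin{theorem}[Informal, see Theorems~\ref{thm:path} and~\ref{thm:lower}]\label{thm:path-inf}
Fix $\lambda\in[0,1/2]$. \textsc{ScaleTron} predicts with a halfspace and uses $O(d^2)$ arithmetic operations per example. On every sequence of $T$ labeled $b$-bit examples, and for every $w^*$, its number of mistakes is at most
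\[
\lambda T+\sum_{t=1}^T\omega_t\big(\one[y_t\neq\sgn\ip{w^*,x_t}]-\lambda\big)+\poly(d,b)\sqrt T,
\]
where the weight $\omega_t\in[0,4d]$ is determined before $y_t$ is revealed. No proper online algorithm satisfies such a bound with $4d$ replaced by a number below $d+1$.
\end{theorem}

The same inequality extends the knowledge distillation procedure of \cite{CKMY20} to several distributions and to arbitrary noise (Theorem~\ref{thm:distill}). The experiments in \cite{CKMY20} show that noise outside a demographic group can damage a classifier inside the group. We obtain a provable defense against this effect when the groups are known.

\begin{theorem}[Informal, see Corollary~\ref{cor:groups}]\label{thm:groups-inf}
Suppose that $\eta(x)\le1/2$ everywhere. Given polynomially many groups of inverse polynomial mass, one can find in polynomial time a single halfspace whose error on each group is at most $\epsilon$ plus the value of $\Tail_{1/(4d)}$ for that group.
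\end{theorem}

\paragraph{Roadmap}
Section~\ref{sec:overview} explains the ideas behind the proofs and where they come from. Section~\ref{sec:prelim} defines the model and collects standard tools. In Section~\ref{sec:main} we analyze \textsc{ScaleTron} and prove Theorem~\ref{thm:main-inf}. In Section~\ref{sec:distill} we treat distillation and prove Theorem~\ref{thm:groups-inf}. Section~\ref{sec:lower} contains the lower bound on the weights, and Appendix~\ref{app:conc} contains a deferred concentration argument.

\section{Overview of Techniques}\label{sec:overview}

\paragraph{Why the largest noise rate appears.}
The proper learners of \cite{CKMY20} reweight the data so that a poor hypothesis $w$ has a large LeakyRelu loss, while $w^*$ has nonpositive loss. Without a margin they divide each example by $|\ip{w,x}|$, an idea they trace to Cohen \cite{Coh97}. With leakage parameter $\lambda$, the loss of $w$ becomes $\err(w)-\lambda$, and the loss of $w^*$ becomes
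\begin{equation}\label{eq:weighted}
\E\big[\omega(X)(\eta(X)-\lambda)\big],\qquad \omega(x)=\frac{|\ip{w^*,x}|}{|\ip{w,x}|}.
\end{equation}
The learner cannot see $\omega$, which may be concentrated on the noisiest points. Taking $\lambda\ge\eta$ makes \eqref{eq:weighted} nonpositive regardless. If we could ensure $\omega\le R$, then \eqref{eq:weighted} would be at most $R\,\E(\eta(X)-\lambda)_+$ for every $\lambda$. We could then hope to make progress until the error reached $\lambda+R\,\E(\eta(X)-\lambda)_+$. The minimum of this expression over $\lambda$ is exactly $\Tail_{1/R}$.

\paragraph{Comparison to earlier approaches.}
The Perspectron of \cite{CKST24} divides by $|\ip{w,x}|+\gamma$, and \cite{DKTZ24,DZ24} use a similar truncation. The weights can then be as large as $1/\gamma$, which is exponential for general halfspaces. The outlier removal step in \cite{CKMY20} bounds the ratio of the largest weight to the average weight, but only by $\widetilde O(db/\epsilon)$, and a dependence on $b$ is inherent in outlier removal \cite{DV04}. The scale $1/d$ is suggested by the Forster transform \cite{For02,DKT21}, which turns the examples into unit vectors whose mean square in every direction is $1/d$. The learners based on it classify one region at a time, and so are improper.

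\paragraph{Signed rescaling.}
We run a Perspectron-type update as though the margin were $1/(2d)$, and we pay for the missing margin by changing coordinates. In the current coordinates, let $u$ be the unit normal of the target. Let $p$ be the example, normalized and oriented so that $m=\ip{w,p}\ge0$, and put $z=\ip{u,p}$. Then $z>0$ exactly when our prediction agrees with the target. Let $e=\one[\text{mistake}]-\lambda$ and consider the identity
\[
e=\frac{e}{1+2dm}\Big(2d(m-z)+(1-dz^2)+dz(2+z)\Big).
\]
To first order, the first term is the progress that a perceptron step makes toward $u$. The second is the progress that a rank-one rescaling along $p$ makes in a determinant potential. The third is what remains. Its factor $dz(2+z)/(1+2dm)$ has the sign of $z$ and size $O(d)$, so it serves as a bounded weight.

Rank-one rescaling is familiar from Shor's space dilation \cite{Sho85} and the rescaled perceptron of Dunagan and Vempala \cite{DV08}, and our potential is related to those used for Forster transforms. What is particular to our algorithm is that the rescaling is proportional to the \emph{signed} quantity $e$. We contract along $p$ after a mistake and expand along $p$ after a correct prediction. This is what makes the identity usable for every $\lambda\le1/2$, with no loss as $\lambda$ approaches $1/2$.

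\paragraph{Reusing the sample.}
The number of rounds depends on $b$. To keep the sample size independent of $b$, we draw all rounds from one fixed sample, and so we need concentration uniformly over all weight functions. These have about $d^2$ parameters, because they involve a change of coordinates. Using random projections, we express each of them, up to a small error, through averages of sets cut out by $O(\log n)$ halfspaces. This lowers the cost of the union bound from $\widetilde O(d^2)$ to $\widetilde O(d)$.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Generative Model}

Let $b\ge1$ be an integer, and let $\X$ be the set of nonzero $x\in\mathbb Z^d$ with $\|x\|_\infty\le2^b$. Let $\D$ be an arbitrary distribution on $\X\times\{\pm1\}$. A \emph{reference vector} is any $w^*\in\R^d$ with $\ip{w^*,X}\neq0$ almost surely. Since $\X$ is finite, we may perturb $w^*$, keeping its signs on the support, and assume that $\ip{w^*,x}\neq0$ for all $x\in\X$. We write
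\[
f(x)=\sgn\ip{w^*,x},\qquad \eta(x)=\Pr[Y\neq f(X)\mid X=x].
\]
Our algorithms do not depend on $w^*$, so the reference vector may be chosen to make the guarantee as strong as possible. Affine halfspaces, including those with points on the boundary, are covered in the usual way by appending a coordinate equal to $1$ and shifting the threshold slightly.

\begin{definition}[Tail noise rate]\label{def:tail}
For $0<\rho\le1$, let
\[
\Tail_\rho(\D)=\max\big\{\E[c(X)\eta(X)]\;:\;0\le c\le1/\rho,\ \E[c(X)]=1\big\}.
\]
\end{definition}

This is the conditional value at risk of $\eta(X)$. The variational formula below is due to Rockafellar and Uryasev \cite{RU00}.

\begin{fact}\label{fact:tail}
We have $\Tail_\rho(\D)=\min_{\lambda\in[0,1]}\{\lambda+\rho^{-1}\E(\eta(X)-\lambda)_+\}$. Moreover, for all $\lambda\ge0$ and $q\ge1$, it is at most each of
\[
\max_x\eta(x),\qquad \lambda+\frac{\Pr[\eta(X)>\lambda]}{\rho},\qquad \Big(\frac{\E[\eta(X)^q]}{\rho}\Big)^{1/q},\qquad \OPT+\sqrt{\frac{\Var[\eta(X)]}{\rho}}.
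\]
\end{fact}

\begin{proof}
For feasible $c$ and any $\lambda$, we have $\E[c\eta]=\lambda+\E[c(\eta-\lambda)]\le\lambda+\rho^{-1}\E(\eta-\lambda)_+$. Choose $\lambda\in[0,1]$ with $\Pr[\eta>\lambda]\le\rho\le\Pr[\eta\ge\lambda]$. Equality then holds for the function $c$ that is $1/\rho$ where $\eta>\lambda$, zero where $\eta<\lambda$, and a suitable constant where $\eta=\lambda$. This proves the formula, and the first two bounds are immediate. The last two follow from H\"older's inequality applied to $\E[c\eta]$ and to $\E[c(\eta-\OPT)]$, using $\E[c^r]\le\rho^{1-r}$ for $r\ge1$.
\end{proof}

\subsection{Notation}

We set $\sgn(0)=1$ and $(t)_+=\max(t,0)$. Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\Pi$ is the Euclidean projection onto the unit ball. For a classifier $h$ we write $\err_\D(h)=\Pr_\D[h(X)\neq Y]$. We identify a vector $v$ with the classifier $\sgn\ip{v,\cdot}$. All constants hidden by $O(\cdot)$ are absolute. Accuracy and confidence parameters $\epsilon,\delta$ are rational numbers in $(0,1/2)$.

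\subsection{Miscellaneous Tools}

We use the inequalities of Hoeffding and Azuma, and the following consequences of the fact that halfspaces through the origin have VC dimension $d$.

\begin{fact}[See {\cite[Section 8.3]{Ver18}}]\label{fact:vc}
The classifiers $\sgn\ip{v,\cdot}$ induce at most $(n+1)^d$ labelings of any $n$ points. Given $O((d+\log(1/\delta))/\epsilon^2)$ or more independent samples, with probability at least $1-\delta$ every such classifier has empirical error within $\epsilon$ of its true error.
\end{fact}

We also need the cone of vectors that agree with $w^*$ to be not too thin. A statement of this kind appears in \cite{Coh97,CKMY20}. We prove the version that we use.

\begin{lemma}\label{lem:basis}
Let $\Gamma=d\log(2^{b+2}\sqrt d\cdot d!\,2^{bd})=O(d^2(b+\log d))$. There are unit vectors $v_1,\dots,v_d$ such that $f(x)\ip{v_j,x}>0$ for all $x\in\X$ and all $j$, and $|\det(v_1,\dots,v_d)|\ge \exp(-\Gamma)$.
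\end{lemma}

\begin{proof}
The polyhedron $\{v:f(x)\ip{v,x}\ge1\text{ for all }x\in\X\}$ contains a multiple of $w^*$. Since $\X$ spans $\R^d$, it has a vertex $v$, and Cramer's rule gives $\|v\|_\infty\le d!\,2^{bd}$. Let $\sigma_j$ be the sign of the $j$th coordinate of $v$, and put $q_j=2^{b+1}v+\sigma_j\mathbf e_j$, where $\mathbf e_j$ is the $j$th standard basis vector. Then $f(x)\ip{q_j,x}\ge2^{b+1}-2^b>0$ on $\X$. By the matrix determinant lemma,
\[
|\det(q_1,\dots,q_d)|=1+2^{b+1}\|v\|_1\ge1.
\]
Since $\|q_j\|\le \exp(\Gamma/d)$, we may take $v_j=q_j/\|q_j\|$.
\end{proof}

\section{Properly Learning Halfspaces to the Tail Noise Rate}\label{sec:main}

In this section we prove the main theorem. We allow the sample to be corrupted in the manner of \cite{BEK02}. An \emph{$\alpha$-corrupted sample} of size $n$ is obtained by drawing $n$ independent examples from $\D$, showing them to an adversary, and letting it replace at most $\alpha n$ of them by arbitrary elements of $\X\times\{\pm1\}$. Theorem~\ref{thm:main-inf} is the case $\alpha=0$, with $\epsilon$ rescaled.

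\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\D$ be any distribution on $\X\times\{\pm1\}$, let $w^*$ be any reference vector, and let $n\ge3$ satisfy $n/\log^4n\ge Cd^2\log(1/\delta)/\epsilon^2$. Given an $\alpha$-corrupted sample of size $n$, \textsc{TailLearn} runs in time $\poly(n,b)$ and, with probability at least $1-\delta$, outputs a vector $\widehat w$ with
\[
\err_\D(\widehat w)\le\Tail_{1/(4d)}(\D)+(4d+1)\alpha+7\epsilon.
\]
The algorithm needs no knowledge of $\alpha$ or of the function $\eta$.
\end{theorem}

We first analyze the online algorithm on arbitrary sequences, then on random ones, and finally define \textsc{TailLearn}.

\subsection{A Perceptron with Bounded Weights}

The state of the algorithm is an invertible matrix $B$ and a vector $w$ in the unit ball. Its hypothesis is the halfspace $B^\top w$.

\begin{algo}[\textsc{ScaleTron}$(\lambda,\theta)$]
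Start with $B=I$ and $w=0$. On each example $(x,y)$:
\begin{enumerate}
\item Predict $\hat y=\sgn\ip{w,Bx}$.
\item Set
\[
p=\hat y\,\frac{Bx}{\|Bx\|},\qquad s=\theta\,\frac{\one[\hat y\neq y]-\lambda}{1+2d\ip{w,p}}.
\]
\item Choose a matrix $H$ with $\|H-(I-spp^\top)\|\le\theta^2$, and a vector $w'$ in the unit ball with $\|w'-\Pi(w-2sp)\|\le\theta^2$.
\item Replace $(B,w)$ by $(HB,w')$.
\end{enumerate}
\end{algo}

\begin{remark}\label{rem:bits}
The slack in Step 3 is there only to allow rounding. In real arithmetic one can use the exact updates, and a round takes $O(d^2)$ operations. In the bit model we take the entries of $H$ and $w'$ to be multiples of $2^{-\ell}$ with $\ell=O(\log(d/\theta))$, shrinking $w'$ slightly before rounding so that it stays in the ball. After $t$ rounds, $B$ is a product of $t$ such matrices, and its entries have $O(t\ell)$ bits. We store it exactly, so all predictions are exact and $T$ rounds take time $\poly(d,b,T,\log(1/\theta))$.
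\end{remark}

For a state $(B,w)$, a unit vector $u$ and a point $x\neq0$, let $p$ be as in Step 2 and define
\begin{equation}\label{eq:omega}
\omega_{B,w,u}(x)=\frac{d\,|\ip{u,p}|\,(2+\ip{a,p})}{1+2d\ip{w,p}},\qquad a=u-\big(w-\ip{w,u}u\big).
\end{equation}
This does not depend on the label of $x$. The vector $w-\ip{w,u}u$ is orthogonal to $u$ and has norm at most one, so $\|a\|\le\sqrt2$. Since also $\ip{w,p}\ge0$, we have
\[
0\le\omega_{B,w,u}(x)\le(2+\sqrt2)d\le4d.
\]
Let $v_1,\dots,v_d$ be as in Lemma~\ref{lem:basis}. If $(B_t,w_t)$ is the state at the start of round $t$, we put
\begin{equation}\label{eq:omegat}
\omega_t(x)=\frac1d\sum_{j=1}^d\omega_{B_t,w_t,u_{t,j}}(x),\qquad u_{t,j}=\frac{B_t^{-\top}v_j}{\|B_t^{-\top}v_j\|}.
\end{equation}
These weights appear only in the analysis.

\begin{theorem}\label{thm:path}
There is an absolute constant $C_0\ge1$ such that, for all $\lambda\in[0,1/2]$, all $\theta\in(0,1/10]$ and every sequence $(x_1,y_1),\dots,(x_T,y_T)$ in $\X\times\{\pm1\}$, the predictions of \textsc{ScaleTron}$(\lambda,\theta)$ satisfy
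\[
\sum_{t=1}^T\big(\one[\hat y_t\neq y_t]-\lambda\big)\le\sum_{t=1}^T\omega_t(x_t)\big(\one[y_t\neq f(x_t)]-\lambda\big)+\frac{\Gamma+d}{\theta}+C_0d\theta T.
\]
\end{theorem}

Taking $\theta=1/(10\sqrt T)$ gives the bound in Theorem~\ref{thm:path-inf}. For the proof, fix a unit vector $v$ and consider the potential
\[
\Phi_v(B,w)=d\log\|B^{-\top}v\|+\log|\det B|+\frac d2\|w-u\|^2,\qquad u=\frac{B^{-\top}v}{\|B^{-\top}v\|}.
\]

\begin{lemma}\label{lem:step}
Let $\lambda\in[0,1/2]$ and $\theta\in(0,1/10]$, and suppose that $f(x)\ip{v,x}>0$. One round on the example $(x,y)$ produces an invertible $H$, and for an absolute constant $C_0\ge1$,
\[
\Phi_v(HB,w')-\Phi_v(B,w)\le-\theta\big(\one[\hat y\neq y]-\lambda\big)+\theta\,\omega_{B,w,u}(x)\big(\one[y\neq f(x)]-\lambda\big)+C_0d\theta^2.
\]
\end{lemma}

\begin{proof}
Write $e=\one[\hat y\neq y]-\lambda$, $m=\ip{w,p}$, $z=\ip{u,p}$ and $P=\ip{w,u}$. All four have absolute value at most one. Since $m\ge0$, we have $|s|\le\theta$. We bound the change in each of the three terms of $\Phi_v$.

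Since $\|H-I\|\le\theta+\theta^2<1/2$, the matrix $H$ is invertible, and the Neumann series gives $H^{-\top}=I+spp^\top+O(\theta^2)$ in operator norm. Hence
\[
H^{-\top}u=u+szp+O(\theta^2),\qquad\|H^{-\top}u\|=1+sz^2+O(\theta^2).
\]
The first term therefore changes by $d\log\|H^{-\top}u\|=dsz^2+O(d\theta^2)$. The new unit vector is
\[
u'=\frac{H^{-\top}u}{\|H^{-\top}u\|}=u+sz(p-zu)+O(\theta^2).
\]

For the second term, write $H=(I-spp^\top)(I+E)$ with $\|E\|\le2\theta^2$. The change is
\[
\log|\det H|\le\log(1-s)+d\log(1+2\theta^2)\le-s+2d\theta^2.
\]

For the third term, note that $u'$ lies in the unit ball, so applying $\Pi$ does not increase the distance to $u'$. Using $\ip{u,p-zu}=0$, we get
\begin{align*}
\|w'-u'\|^2&\le\|w-2sp-u'\|^2+O(\theta^2)\\
&=\|(w-u)-2sp-sz(p-zu)\|^2+O(\theta^2)\\
&=\|w-u\|^2-4s(m-z)-2sz(m-zP)+O(\theta^2).
\end{align*}

Adding the three contributions, the change in $\Phi_v$ is at most
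\[
-s(1+2dm)+dsz\,(2+z-m+zP)+O(d\theta^2).
\]
Now $s=\theta e/(1+2dm)$ and $z-m+zP=\ip{a,p}$. So this expression equals
\[
-\theta e+\theta\,\omega_{B,w,u}(x)\,e\sgn(z)+O(d\theta^2).
\]

It remains to show that $e\sgn(z)\le\one[y\neq f(x)]-\lambda$. Since $\ip{B^{-\top}v,Bx}=\ip{v,x}$, the number $z$ is nonzero and has the sign of $\hat yf(x)$. If $z>0$, then $\hat y=f(x)$ and the two sides are equal. If $z<0$, then $\one[\hat y\neq y]=1-\one[y\neq f(x)]$, and so
\[
-e=\one[y\neq f(x)]-(1-\lambda)\le\one[y\neq f(x)]-\lambda,
\]
because $\lambda\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $\Phi=\frac1d\sum_j\Phi_{v_j}$, and let $V$ be the matrix with columns $v_j$. Initially $\Phi(I,0)=d/2$. In every state, Hadamard's inequality gives
\[
\Phi(B,w)\ge\sum_{j=1}^d\log\|B^{-\top}v_j\|+\log|\det B|\ge\log|\det(B^{-\top}V)|+\log|\det B|=\log|\det V|\ge-\Gamma.
\]
So the total change in $\Phi$ is at least $-(\Gamma+d)$. Average Lemma~\ref{lem:step} over $v=v_1,\dots,v_d$, sum over the rounds, and divide by $\theta$.
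\end{proof}

\subsection{Random Examples}

Both of our applications use Theorem~\ref{thm:path} through the following consequence. For a large enough absolute constant $C_1$, set
\begin{equation}\label{eq:params}
\theta=\frac{\epsilon}{10C_0d},\qquad T=\Big\lceil C_1\frac{d\Gamma+d^2\log(4/\delta)}{\epsilon^2}\Big\rceil.
\end{equation}

\begin{lemma}\label{lem:random}
Let $\lambda\in[0,1/2]$. Suppose that in each round $t\le T$, an example $(x_t,y_t)$ and a bit $I_t\in\{0,1\}$ are drawn from a distribution that may depend on the past. The example is given to \textsc{ScaleTron}$(\lambda,\theta)$ if $I_t=1$, and otherwise the state is unchanged. Let $\E_t$ denote expectation conditioned on the rounds before $t$. With probability at least $1-\delta/4$, there is a round $t$ for which
\[
\E_t\big[I_t(\one[\hat y_t\neq y_t]-\lambda)\big]\le\E_t\big[I_t\,\omega_t(x_t)(\one[y_t\neq f(x_t)]-\lambda)\big]+2\epsilon.
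\]
\end{lemma}

\begin{proof}
Let $W_t$ be the random variable inside the left expectation minus the one inside the right expectation. Applying Theorem~\ref{thm:path} to the rounds with $I_t=1$ shows that, always,
\[
\sum_tW_t\le(\Gamma+d)/\theta+C_0d\theta T\le\epsilon T.
\]
Since $|W_t|\le5d$, Azuma's inequality gives
\[
\sum_t(\E_tW_t-W_t)\le10d\sqrt{2T\log(4/\delta)}\le\epsilon T
\]
with probability at least $1-\delta/4$. On this event, $\E_tW_t\le2\epsilon$ for some $t$.
\end{proof}

When the rounds are drawn from a fixed sample, the state depends on the noise in that sample. The next lemma shows that no state can place much extra weight on the flipped labels. Its proof is in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $n\ge3$ and fix nonzero $x_1,\dots,x_n\in\R^d$. Let $\xi_1,\dots,\xi_n$ be independent mean-zero random variables, each supported on an interval of length one. With probability at least $1-\delta/4$, every function $\omega=\omega_{B,w,u}$ of the form \eqref{eq:omega} satisfies
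\[
\sum_{i=1}^n\omega(x_i)(\xi_i-\epsilon)\le O\Big(\frac{d\log^2n\,\big(d\log^2n+\log(1/\delta)\big)}{\epsilon}\Big).
\]
\end{lemma}

\subsection{Putting Everything Together}

Let $v_0=(1,K,K^2,\dots,K^{d-1})$ with $K=2^{b+1}$. For $x\in\X$, the last nonzero coordinate of $x$ dominates $\ip{v_0,x}$, so $\ip{v_0,x}\neq0$. Thus one of $\pm v_0$ has error at most $1/2$ on any sample.

\begin{algo}[\textsc{TailLearn}$(S,\epsilon,\delta)$]
Let $\theta$ and $T$ be as in \eqref{eq:params}.
\begin{enumerate}
\item For each multiple $\lambda$ of $\epsilon$ in $[0,1/2]$, run \textsc{ScaleTron}$(\lambda,\theta)$ on $T$ independent uniform draws from the sample $S$, and record all the hypotheses $B_t^\top w_t$.
\item Among the recorded hypotheses and $\pm v_0$, return one with the smallest error on $S$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Remark~\ref{rem:bits}. Write $\Tail=\Tail_{1/(4d)}(\D)$. By Fact~\ref{fact:tail}, there is $\lambda_0\in[0,1]$ with
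\[
\Tail=\lambda_0+4d\Delta,\qquad\Delta=\E(\eta(X)-\lambda_0)_+.
\]
Let $(x_i,y_i)_{i\le n}$ be the sample before corruption, and put $F_i=\one[y_i\neq f(x_i)]$. If $C$ is large enough, each of the following events has probability at least $1-\delta/4$:
\begin{enumerate}
\item[(a)] Every halfspace has error on this sample within $\epsilon$ of its error on $\D$.
\item[(b)] $\frac1n\sum_i(\eta(x_i)-\lambda_0)_+\le\Delta+\epsilon/(4d)$.
\item[(c)] $\frac1n\sum_i\omega(x_i)(F_i-\eta(x_i)-\epsilon)\le\epsilon$ for every $\omega$ of the form \eqref{eq:omega}.
\end{enumerate}
Here (a) is Fact~\ref{fact:vc} and (b) is Hoeffding's inequality. For (c), condition on the points $x_i$ and apply Lemma~\ref{lem:conc} with $\xi_i=F_i-\eta(x_i)$. Assume all three events, and fix the corrupted sample $S$. We claim that with probability at least $1-\delta/4$, some candidate in Step 2 has error at most $\Tail+4d\alpha+6\epsilon$ on $S$.

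If $\lambda_0>1/2-2\epsilon$, then one of $\pm v_0$ is such a candidate. Otherwise the algorithm tries some $\lambda\in[\lambda_0+\epsilon,\lambda_0+2\epsilon]$. For this $\lambda$ and every $\omega$ of the form \eqref{eq:omega}, events (b) and (c) together with $0\le\omega\le4d$ give
\begin{align*}
\frac1n\sum_i\omega(x_i)(F_i-\lambda)&\le\frac1n\sum_i\omega(x_i)\big(F_i-\eta(x_i)-\epsilon\big)+\frac1n\sum_i\omega(x_i)\big(\eta(x_i)-\lambda_0\big)\\
&\le4d\Delta+2\epsilon.
\end{align*}
For any example $(x,y)$, the quantity $\omega(x)(\one[y\neq f(x)]-\lambda)$ lies in $[-4d\lambda,4d(1-\lambda)]$, an interval of length $4d$. So after the corruption,
\begin{equation}\label{eq:corrupted}
\frac1n\sum_{(x,y)\in S}\omega(x)\big(\one[y\neq f(x)]-\lambda\big)\le4d\Delta+4d\alpha+2\epsilon.
\end{equation}
By averaging, \eqref{eq:corrupted} also holds for each weight function $\omega_t$ in \eqref{eq:omegat}.

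Now apply Lemma~\ref{lem:random} to the run with this $\lambda$, taking $I_t=1$. With probability at least $1-\delta/4$, some hypothesis of the run has error on $S$ at most
\[
\lambda+(4d\Delta+4d\alpha+2\epsilon)+2\epsilon\le\Tail+4d\alpha+6\epsilon.
\]
This proves the claim, and the output $\widehat w$ obeys the same bound on $S$. Passing to the uncorrupted sample adds at most $\alpha$ to its error, and by (a), passing to $\D$ adds at most $\epsilon$.
\end{proof}

\section{Reduction from Proper to Improper Learning}\label{sec:distill}

Chen, Koehler, Moitra, and Yau \cite{CKMY20} convert an arbitrary teacher hypothesis into a halfspace by training only on the points where the two disagree. Their result is for a single distribution with Massart noise $\eta<1/2$. We combine their idea with Lemma~\ref{lem:random}, which remains valid at $\lambda=1/2$ and allows the distribution to change from round to round.

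\begin{theorem}\label{thm:distill}
Let $\D_1,\dots,\D_k$ be distributions on $\X\times\{\pm1\}$, with noise functions $\eta_1,\dots,\eta_k$ relative to a common reference vector $w^*$. Put
\[
\kappa=\max_j\E_{\D_j}(2\eta_j(X)-1)_+.
\]
There is an algorithm which, given sample access to each $\D_j$ and query access to classifiers $h_1,\dots,h_k$, runs in time $\poly(d,b,k,1/\epsilon,\log(1/\delta))$ and with probability at least $1-\delta$ outputs $\widehat w$ such that
\[
\err_{\D_j}(\widehat w)\le\err_{\D_j}(h_j)+4d\kappa+6\epsilon\qquad\text{for all }j.
\]
\end{theorem}

The quantity $\E(2\eta_j(X)-1)_+$ is the amount by which the error of $w^*$ exceeds the Bayes error of $\D_j$. It vanishes when $\eta_j\le1/2$ everywhere.

\begin{proof}
Let $g_j(v)=\err_{\D_j}(v)-\err_{\D_j}(h_j)$. Draw $O((d+\log(k/\delta))/\epsilon^2)$ test examples from each $\D_j$, and let $\hat g_j$ be the empirical version of $g_j$. By Fact~\ref{fact:vc} and Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\hat g_j(v)-g_j(v)|\le\epsilon$ for all $j$ and $v$.

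Run \textsc{ScaleTron}$(1/2,\theta)$ for $T$ rounds, with parameters as in \eqref{eq:params}. In round $t$, let $v^{(t)}=B_t^\top w_t$ and choose $j=j_t$ to maximize $\hat g_j(v^{(t)})$. Draw a fresh $(x_t,y_t)\sim\D_j$, and use it for an update only if $I_t=\one[h_j(x_t)\neq\hat y_t]$ equals one. At the end, output the hypothesis $v^{(t)}$ that minimizes $\max_j\hat g_j(v^{(t)})$.

In round $t$ we have $\one[\hat y_t\neq y_t]-\one[h_j(x_t)\neq y_t]=2I_t(\one[\hat y_t\neq y_t]-1/2)$. So the left side of the inequality in Lemma~\ref{lem:random} equals $g_j(v^{(t)})/2$. Neither $I_t$ nor $\omega_t(x_t)$ depends on $y_t$, so the expectation on the right side equals
\[
\E_t\big[I_t\,\omega_t(x_t)(\eta_j(x_t)-1/2)\big]\le2d\kappa.
\]
Hence, with probability at least $1-\delta/4$, some round has $g_{j_t}(v^{(t)})\le4d\kappa+4\epsilon$. In that round, $\max_j\hat g_j(v^{(t)})\le4d\kappa+5\epsilon$ by the choice of $j_t$. The output satisfies the same empirical bound, and therefore $\max_jg_j(\widehat w)\le4d\kappa+6\epsilon$.
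\end{proof}

\begin{corollary}\label{cor:groups}
Suppose that $\eta(x)\le1/2$ on the support of $\D$. Let $G_1,\dots,G_k\subseteq\X$ be sets of mass at least $\mu$, given by membership oracles, and let $\D_j$ be $\D$ conditioned on $X\in G_j$. In time $\poly(d,b,k,1/\mu,1/\epsilon,\log(1/\delta))$ one can find, with probability at least $1-\delta$, a vector $\widehat w$ such that
\[
\err_{\D_j}(\widehat w)\le\Tail_{1/(4d)}(\D_j)+\epsilon\qquad\text{for all }j.
\]
\end{corollary}

\begin{proof}
Sample from each $\D_j$ by rejection. Obtain $h_j$ by applying Theorem~\ref{thm:main} to $\D_j$ with accuracy $\epsilon/13$ and failure probability $\delta/(3k)$. Then apply Theorem~\ref{thm:distill}, in which $\kappa=0$, with accuracy $\epsilon/13$ and failure probability $\delta/3$. The rejection sampling finishes within the stated time except with probability $\delta/3$.
\end{proof}

\section{Lower Bound on the Weights}\label{sec:lower}

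We now show that the bound $4d$ in Theorem~\ref{thm:path} is optimal up to a factor of four, even with unlimited computation. The obstruction is the usual tight example for Helly's theorem. See \cite{HLM21} for the role of Helly numbers in proper online learning. This lower bound concerns the online inequality, and it does not rule out a better offline algorithm.

\begin{theorem}\label{thm:lower}
Fix $d$, $\lambda\in[0,1/2]$ and $R\ge0$. Consider an online algorithm that announces a halfspace before each example is chosen. Suppose that for every sequence in $\X\times\{\pm1\}$ and every reference vector, there are weights $\omega_t\in[0,R]$ for which its number of mistakes $M$ satisfies
\[
M\le\lambda T+\sum_{t=1}^T\omega_t\big(\one[y_t\neq f(x_t)]-\lambda\big)+o(T).
\]
Then $R\ge d+1$.
\end{theorem}

\begin{proof}
The $d+1$ points $\mathbf e_1,\dots,\mathbf e_d,-\sum_i\mathbf e_i$ sum to zero, so every halfspace labels at least one of them $+1$. In each round, present such a point with label $-1$. Then $M=T$.

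One of the points is presented at most $T/(d+1)$ times. The other $d$ are linearly independent, so some $w^*$ has inner product $-1$ with each of them, and hence inner product $d$ with the remaining point. For this $w^*$, at most $T/(d+1)$ rounds have $y_t\neq f(x_t)$. The assumed bound gives
\[
(1-\lambda)T\le R(1-\lambda)\frac{T}{d+1}+o(T),
\]
and the claim follows by letting $T\to\infty$.
\end{proof}

\begin{thebibliography}{DKMR22}
\small

\bibitem[BEK02]{BEK02} N.~Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2), 2002.

\bibitem[BFKV98]{BFKV98} A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22, 1998.

\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

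\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In \emph{NeurIPS}, 2024. arXiv:2501.09851.

\bibitem[Coh97]{Coh97} E.~Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In \emph{FOCS}, 1997.

\bibitem[Dan16]{Dan16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.

\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

\bibitem[DK22]{DK22} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}, 2022.

\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. In \emph{NeurIPS}, 2022.

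\bibitem[DKT21]{DKT21} I.~Diakonikolas, D.~Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}, 2021.

\bibitem[DKTZ24]{DKTZ24} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

\bibitem[DLS14]{DLS14} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. From average case complexity to improper learning complexity. In \emph{STOC}, 2014.

\bibitem[DTK23]{DTK23} I.~Diakonikolas, C.~Tzamos, and D.~Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In \emph{STOC}, 2023.

\bibitem[DV04]{DV04} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68(2), 2004.

\bibitem[DV08]{DV08} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Mathematical Programming}, 114(1), 2008.

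\bibitem[DZ24]{DZ24} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In \emph{NeurIPS}, 2024. arXiv:2501.09691.

\bibitem[For02]{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65(4), 2002.

\bibitem[HLM21]{HLM21} S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.

\bibitem[KL93]{KL93} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34(5), 2006.

\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.

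\bibitem[RU00]{RU00} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3), 2000.

\bibitem[Sho85]{Sho85} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\subsection{Random Wedges}

Fix the points $x_1,\dots,x_n$. A \emph{wedge} is a subset of $[n]$ of the form $\{i:\sgn\ip{v,x_i}=\sgn\ip{v',x_i}\}$, or the complement of such a set. By Fact~\ref{fact:vc}, there are at most $2(n+1)^{2d}$ wedges. The following lemma lets us replace the norm $\|Bx\|$ by a single random linear form.

\begin{lemma}\label{lem:wedge}
Let $B$ be invertible, let $c\in\R^d$, and put $t_i=|\ip{c,Bx_i}|/\|Bx_i\|$. There is a random wedge that contains each $i$ with probability exactly $t_i/(1+t_i)$.
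\end{lemma}

\begin{proof}
Let $g\sim N(0,I_d)$, $g_0\sim N(0,1)$ and $\tau>0$ be independent, with $\Pr[\tau>r]=1/(1+r^2)$ for $r\ge0$. Put $\zeta=g/(|g_0|\tau)$. For a unit vector $p$, the ratio $\ip{g,p}/|g_0|$ is a standard Cauchy variable. So for $t>0$,
\[
\Pr\big[|\ip{\zeta,p}|<t\big]=\frac1\pi\int_{-\infty}^\infty\frac{t^2}{t^2+r^2}\cdot\frac{dr}{1+r^2}=\frac t{1+t}.
\]
The two ends of this identity also agree at $t=0$, and $|\ip{\zeta,p}|$ has no atoms. Now take the wedge defined by $v=B^\top(c+\zeta)$ and $v'=B^\top(c-\zeta)$. Almost surely, it contains $i$ if and only if $|\ip{\zeta,Bx_i}|<|\ip{c,Bx_i}|$.
\end{proof}

\subsection{The Uniform Bound}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $J=\lceil4\log n\rceil$, and let $\mathcal C$ be the family of intersections of at most $2J+2$ wedges. Put
\[
L=\log(8|\mathcal C|/\delta)=O(d\log^2n+\log(1/\delta)).
\]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ every $A\in\mathcal C$ satisfies
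\[
\Big|\sum_{i\in A}\xi_i\Big|\le\sqrt{|A|L/2}\le\frac\epsilon6|A|+\frac L\epsilon.
\]
Assume this event. The rest of the argument is deterministic.

Call $\varphi\in[0,1]^n$ \emph{simple} if $\varphi_i=\Pr[i\in A]$ for some distribution over sets $A\in\mathcal C$. Averaging the last display over $A$ shows that every simple $\varphi$ satisfies
\begin{equation}\label{eq:simple}
\Big|\sum_i\varphi_i\xi_i\Big|\le\frac\epsilon6\sum_i\varphi_i+\frac L\epsilon.
\end{equation}

Fix $B,w,u$. Let $a$ be as in \eqref{eq:omega}, and let $p_i$ be the vector $p$ associated with $x_i$. Define
\[
G_i=\frac1{1+2d\ip{w,p_i}},\qquad t_i=|\ip{u,p_i}|,\qquad t_i'=|\ip{a,p_i}|,\qquad\sigma_i=\sgn\ip{w,Bx_i}\cdot\sgn\ip{a,Bx_i}.
\]
Then $t_i\le1$, $t_i'\le\sqrt2$, and
\[
\omega(x_i)/d=G_it_i(2+\sigma_it_i').
\]
Let $r_i=t_i/(1+t_i)$ and $r_i'=t_i'/(1+t_i')$, both of which are less than $0.6$. We have $t_i=\sum_{j\ge1}r_i^j$ and $t_i'=\sum_{k\ge1}(r_i')^k$. Keeping only the first $J$ terms changes either sum by at most $\sqrt2\cdot0.6^J\le1/n$. So $\omega(x_i)/d$ differs by at most $5/n$ from
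\begin{equation}\label{eq:expand}
2\sum_{j=1}^JG_ir_i^j+\sum_{j,k=1}^J\one[\sigma_i=1]\,G_ir_i^j(r_i')^k-\sum_{j,k=1}^J\one[\sigma_i=-1]\,G_ir_i^j(r_i')^k.
\end{equation}

By Lemma~\ref{lem:wedge} with $c=u$ and with $c=a$, each of the vectors $(r_i)$ and $(r_i')$ gives the inclusion probabilities of a random wedge. The same holds for $(G_i)$, by taking $c=2dw$ and passing to the complement. The sets $\{i:\sigma_i=1\}$ and $\{i:\sigma_i=-1\}$ are themselves wedges. Intersecting independent random wedges multiplies their inclusion probabilities. Hence \eqref{eq:expand} is a sum, with coefficients $\pm1$, of $2J+2J^2\le4J^2$ simple vectors, where each term of the first sum is counted twice.

If these simple vectors are added without their signs, the $i$th coordinate of the result is at most
\[
G_it_i(2+t_i')\le\frac{2+\sqrt2}{2-\sqrt2}\cdot\frac{\omega(x_i)}d\le\frac{6\,\omega(x_i)}d.
\]
Applying \eqref{eq:simple} to each of them, and using $|\xi_i|\le1$ for the truncation error, we conclude that
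\[
\sum_i\omega(x_i)\xi_i\le\epsilon\sum_i\omega(x_i)+\frac{4dJ^2L}\epsilon+5d.
\]
Substituting the values of $J$ and $L$ completes the proof.
\end{proof}

\end{document}
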